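# Sharp Curvature Thresholds for the Superlinear Convergence of a Larger Step-Size Line Search Self-adaptive Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng's trust region method takes its radius proportional to the length of the quasi-Newton step and follows each rejection with a larger step-size line search. We study how far its superlinear convergence extends when one knows that the full quasi-Newton steps would be superlinear, as in the semismooth Newton method. Suppose that the subproblems are solved exactly, the iterates tend to a nondegenerate minimizer, and the bounded model matrices asymptotically underestimate the curvature there by a factor of at most $\gamma$. Let $\eta_1$ be the acceptance level and $\rho$ the line search constant. Convergence is superlinear if $\gamma\le\gamma^*=(\eta_1+\sqrt{\eta_1^2+16(1-\eta_1)})/2$, and also if $\gamma\le2$ and $\eta_1\le\min\{\rho,1/2\}$. The first bound is exact when $\rho<2-\gamma^*$ and the contraction and expansion factors are reciprocal. The second is exact even with true Hessians: for every $\gamma>2$ and all parameter values, the method can converge at an arbitrarily slow linear rate, from an open set of starting points, on a strongly convex function that is piecewise quadratic near its minimizer. For the traditional trust region method with $\eta_1<2/3$, the threshold is exactly 2.

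**Keywords**—unconstrained optimization; trust region method; self-adaptive radius; semismooth gradient; superlinear convergence; lower bound

## I. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a locally Lipschitz gradient but need not be twice differentiable. The following notation is used.

$\|\cdot\|$ is the Euclidean norm, and $V\preceq W$ means that $W-V$ is positive semidefinite. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

$g=\nabla f$, and $\partial g(x)$ is Clarke's generalized Jacobian [1]. Its elements are the generalized Hessians.

$f$ is $SC^1$ if $g$ is semismooth: at each $x$ it is directionally differentiable, and $g(y)-g(x)-V(y-x)=o(\|y-x\|)$ uniformly over $V\in\partial g(y)$.

At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$. The model matrix $B_k$ is symmetric positive definite, and $d_k=-B_k^{-1}g_k$ is the full step.

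The trial step $s_k$ of a trust region method solves

$$\min\ q_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k.\tag{2}$$

Its multiples are judged by the ratios

$$r_k(\lambda)=\frac{f_k-f(x_k+\lambda s_k)}{-q_k(\lambda s_k)},\qquad r_k=r_k(1).\tag{3}$$

Nocedal and Yuan [2] proposed searching along a rejected step. Feng [3] uses the larger step-size search of Shi and Shen [4] for this purpose, together with the radius

$$\Delta_k=\mu_k\|B_k^{-1}g_k\|.\tag{4}$$

Theorem 2 of [3] gives superlinear convergence to a nondegenerate minimizer of a $C^2$ function under the Dennis–Moré condition [5]

$$\|(B_k-\nabla^2f(x_k))s_k\|=o(\|s_k\|).\tag{5}$$

Condition (5) concerns the constrained step. A line search method needs it only along $d_k$, where it says that the full steps are superlinear. Generalized Hessians of an $SC^1$ function have this latter property automatically [6], and line search Newton methods remain superlinear for such functions [7], [8]. With the radius (4), however, the full step is excluded whenever $\mu_k<1$, however close $x_k$ is to the solution.

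Trust region methods for semismooth problems commonly secure the full step by trying it first [9], or by resetting the radius above a fixed positive number [10]. Zhang et al. [11] give sufficient conditions for the constraint to become inactive in $SC^1$ minimization, with the traditional radius and truncated conjugate gradient steps. For smooth functions, Rieussec and Bastin [12] prove eventual inactivity for radii $\mu_k\|g_k\|$ with uncapped $\mu_k$, and show that a cap can prevent it. We know of no earlier sharp condition on the curvature error for these methods.

Let $\gamma$ be the factor by which the models may underestimate the curvature at the minimizer (assumption A3 below). The direct estimate $r_k\ge2-\gamma-o(1)$ settles only the range $\gamma<2-\eta_2$, where $\eta_2$ is the expansion level. Under assumptions A1–A3, with exact solutions of (2), we obtain the following thresholds. Superlinear convergence is guaranteed up to and including the threshold, and can fail for every larger $\gamma$.

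| Method | Parameters (see Section II) | Threshold |
|---|---|---|
| Feng's | $\rho<2-\gamma^*$ and $c_1c_2=1$ | $\gamma^*$ |
| Feng's | $\eta_1\le\min\{\rho,1/2\}$ | $2$ |
| Traditional | $\eta_1<2/3$ | $2$ |

Here $\gamma^*\in(1,2]$ is the positive root of

$$\gamma(\gamma-\eta_1)=4(1-\eta_1).\tag{6}$$

For $\eta_1=1/4$ it is about $1.86$. The loss in the first row is caused by the larger step size: if the search starts from 1, then $\gamma\le2$ suffices for all parameters. The last two rows are sharp even when $B_k$ is the true Hessian of a strongly convex $SC^1$ function.

## II. THE TRUST REGION METHODS

The search of [3], [4] starts from the minimizer of the model along $s_k$,

$$h_k=-\frac{g_k^Ts_k}{s_k^TB_ks_k}.$$

The solution of (2) satisfies $(B_k+\sigma_kI)s_k=-g_k$ with $\sigma_k\ge0$, so $h_k\ge1$.

**Algorithm 1** (Feng).

*Step 1* Fix $x_0$, $\mu_0>0$, $0\le\eta_1<\eta_2<1$, $0<c_1<1<c_2$ and $c_3,\rho,\beta\in(0,1)$. Put $k=0$.

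*Step 2* Stop if $g_k=0$. Otherwise choose $B_k$ and define $\Delta_k$ by (4).

*Step 3* Find the exact solution $s_k$ of (2).

*Step 4* If $r_k<\eta_1$, go to Step 5. Otherwise put $\lambda_k=1$. Take $\mu_{k+1}=c_2\mu_k$ if $r_k>\eta_2$ and $\|s_k\|\ge c_3\Delta_k$, and $\mu_{k+1}=\mu_k$ if not. Go to Step 6.

*Step 5* Let $\lambda_k$ be the first of $h_k,\beta h_k,\beta^2h_k,\dots$ with $r_k(\lambda_k)\ge\rho$. Put $\mu_{k+1}=c_1\mu_k$.

*Step 6* Put $x_{k+1}=x_k+\lambda_ks_k$, increase $k$ and return to Step 2.

**Algorithm 2** (traditional). Start from $\Delta_0>0$ and drop (4). Apply the updates of Steps 4 and 5 to $\Delta_k$ in place of $\mu_k$, and take $\lambda_k=0$ in Step 5. For this algorithm, $\mu_k$ denotes $\Delta_k/\|d_k\|$.

*Note:* In [3] there is a preliminary iteration with the identity matrix and a prescribed radius. This does not affect our examples for Algorithm 1. Multiplying $f$ and all $B_k$ by a small constant leaves their iterates unchanged. On the relevant bounded set, the preliminary step is then accepted and is given by the homeomorphism $x\mapsto x-g(x)$.

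## III. SUPERLINEAR CONVERGENCE OF THE ALGORITHMS

We make three assumptions.

**A1:** The sequence $\{x_k\}$ is infinite and tends to $x^*$, where $g(x^*)=0$. The map $g$ is directionally differentiable at $x^*$, and all matrices in $\partial g(x^*)$ are positive definite.

**A2:** $\{B_k\}$ is bounded, and $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$.

**A3:** For a constant $\gamma\ge1$, we have $V\preceq\gamma B$ for every $V\in\partial g(x^*)$ and every accumulation point $B$ of $\{B_k\}$.

For $f\in C^2$, given the other assumptions, the second part of A2 is (5) with $d_k$ in place of $s_k$. If $f$ is $SC^1$ and $B_k\in\partial g(x_k)$, then A2 follows from A1, and A3 follows from

$$V\preceq\gamma V'\quad\text{for all }V,V'\in\partial g(x^*).\tag{7}$$

We also name two parameter conditions.

**C1:** $\gamma\le\gamma^*$.

**C2:** $\gamma\le2$ and $\eta_1\le\min\{\rho,1/2\}$.

Normalize $x^*=0$ and $f(0)=0$. Since $g$ is Lipschitz and directionally differentiable at 0, the functions $t^{-2}f(ty)$ and their gradients converge locally uniformly as $t\downarrow0$. The limit $F$ is $C^1$ and positively homogeneous of degree two. The mean value theorem and the upper semicontinuity of $\partial g$ [1, Section 2.6] give

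$$\min_{V\in\partial g(0)}p^TVp\le(\nabla F(y+p)-\nabla F(y))^Tp\le\max_{V\in\partial g(0)}p^TVp.\tag{8}$$

Under A1–A3 the matrices $B_k$ are uniformly positive definite, and for large $k$

$$\|g_k\|\asymp\|d_k\|\asymp\|x_k\|,\qquad f_k\asymp\|x_k\|^2.$$

Because $f_k$ is nonincreasing, also $\|x_l\|=O(\|x_k\|)$ uniformly for $l\ge k$.

On $F$, a constrained step has the form of a shifted inverse iteration, as used for nonlinear eigenproblems in [13]. This suggests following the quotient $F(x)/\|x\|^2$.

**Lemma 1.** Let $\|x\|=1$ and $\gamma\le2$. Suppose that $Bx=\nabla F(x)$ and $V\preceq\gamma B$ for all $V\in\partial g(0)$. Let $s=-(B+\sigma I)^{-1}Bx$ with $\sigma>0$, and form $q$, $h$ and $r(\cdot)$ from $F,x,B,s$. Assume either

(i) $0<\lambda\le1$, or

(ii) $1<\lambda\le h$, $r(1)\le\eta_1$, $r(\lambda)\ge\rho$, and C1 or C2 holds.

Then $y=x+\lambda s$ is nonzero and $F(y)/\|y\|^2\le F(x)$. The inequality is strict unless $\nabla F(x)$ is parallel to $x$, in which case $r(1)=1$.

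**Proof.** Write $s=-ax+(1-a)p$, where $p\perp x$ and $a=x^T(B+\sigma I)^{-1}Bx\in(0,1)$. We have $p=0$ exactly when $Bx$ is parallel to $x$. In that case homogeneity gives $r(1)=1$, only (i) can occur, and equality holds.

Let $p\ne0$, and put

$$R=x^TBx=2F(x),\qquad G=-x^TBp,\qquad C=p^TBp.$$

Taking the inner product of $B(x+s)=-\sigma s$ with $p$ gives $G\ge C$. Moreover,

$$P:=-x^TBs=aR+(1-a)G,\qquad Q:=s^TBs=2aP-a^2R+(1-a)^2C.$$

Thus $Q-aP\ge(1-a)C>0$, and $h=P/Q$ satisfies $ha<1$. For $0<\lambda\le h$ we can write

$$y=(1-\lambda a)(x+tp),\qquad t=\frac{\lambda(1-a)}{1-\lambda a}.$$

The number $t$ increases with $\lambda$, equals 1 at $\lambda=1$, and satisfies

$$t\le\frac{(1-a)P}{Q-aP}\le Y:=\frac{P}{(1-a)C}.$$

Define $\psi$ by

$$F(x+tp)=F(x)-tG+\tfrac12C\psi(t).\tag{9}$$

Then $\psi(0)=\psi'(0)=0$. By (8), $\psi'$ is nondecreasing and $2\gamma$-Lipschitz, so $\kappa(t):=\psi(t)/t^2\le\gamma$. If $t\le2/\gamma$, then (9) and $G\ge C$ yield

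$$\frac{F(y)}{\|y\|^2}=\frac{F(x+tp)}{1+t^2\|p\|^2}<F(x).$$

This settles (i).

In case (ii) we have $t>1$. The model value $F(x)+q(\lambda s)=\frac12y^TBy$ is obtained from $F(y)$ by replacing $\psi(t)$ with $t^2$. With $Z=a^2R/((1-a)^2C)\ge0$, the formula for $Q$ gives

$$-2q(\lambda s)=2\lambda P-\lambda^2Q=\lambda^2(1-a)^2C\,(2Y/t+Z-1).$$

Therefore

$$1-r(\lambda)=\frac{\kappa(t)-1}{2Y/t+Z-1},\tag{10}$$

with a positive denominator.

Under C1, the inequality $r(1)\le\eta_1$ together with (10) and (6) gives

$$2t\le2Y\le\frac{\gamma-\eta_1}{1-\eta_1}\le\frac4\gamma,$$

as required.

Under C2 we have $r(1)\le\eta_1\le r(\lambda)$, so (10) gives

$$\kappa(1)-\kappa(t)\ge2(1-\eta_1)\frac Yt(t-1)\ge t-1.\tag{11}$$

On the other hand, for every $\tau>0$,

$$\psi(\tau)\le\int_0^\tau\min\{4\xi,\psi'(\tau)\}\,d\xi=\tau\psi'(\tau)-\tfrac18\psi'(\tau)^2.$$

Hence $\tau^3\kappa'(\tau)=\tau\psi'-2\psi\ge\frac14(\psi')^2-\tau\psi'\ge-\tau^2$. Integration gives $\kappa(1)-\kappa(t)\le\ln t<t-1$, contrary to (11). So (ii) cannot occur under C2. ∎

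**Lemma 2.** Let A1–A3 hold for Algorithm 1, with the search started from $h_k$ or from 1, or for Algorithm 2.

(i) $\inf_k\mu_k>0$, and the nonzero $\lambda_k$ lie in a compact subset of $(0,\infty)$.

(ii) There is $\delta>0$ such that, for all large $k$, $\mu_k\ge1-\delta$ implies $r_k>\eta_2$ and $\mu_{k+1}\ge1$.

**Proof.** Put $\bar\mu_k=\min\{\mu_k,1\}$, so that $\|s_k\|=\bar\mu_k\|d_k\|$. Comparison with the feasible step $\bar\mu_kd_k$ gives $-g_k^Ts_k\ge-q_k(s_k)\ge c\|x_k\|\|s_k\|$ for some $c>0$. For $0<\lambda\le h_k$ we have $\|\lambda s_k\|=O(\|x_k\|)$ and $-q_k(\lambda s_k)\ge-\frac12\lambda g_k^Ts_k$. Lipschitz continuity of $g$ now gives

$$|r_k(\lambda)-1|=O(\lambda\|s_k\|/\|x_k\|).\tag{12}$$

(i) By (12), $\|s_k\|\asymp\|x_k\|$ at rejected steps. At these steps $h_k$ is therefore bounded, and (12) bounds the outcome of the line search away from zero. In Algorithm 1, $\mu_k$ decreases only at these steps, so it is bounded away from zero. In Algorithm 2, if $j<k$ is the latest rejection, then $\Delta_k\ge c_1\|s_j\|\asymp\|x_j\|$ and $\|x_k\|=O(\|x_j\|)$. If there are only finitely many rejections, $\Delta_k$ itself is bounded away from zero.

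(ii) It suffices to prove the two conclusions eventually along any subsequence with $\bar\mu_k\to1$. The same comparison gives $s_k=d_k+o(\|x_k\|)$, so $x_k+s_k=o(\|x_k\|)$. By Euler's identity for $F$,

$$-q_k(s_k)=\tfrac12g_k^Tx_k+o(\|x_k\|^2)=f_k+o(\|x_k\|^2).$$

Thus $r_k\to1$. In Algorithm 1, either $\mu_{k+1}\ge\mu_k\ge1$, or the constraint is active and $\mu_{k+1}=c_2\mu_k\ge1$. In Algorithm 2, $\Delta_{k+1}\ge\Delta_k$ while $\|d_{k+1}\|=o(\|d_k\|)$. ∎

**Theorem 1.** Let A1–A3 hold, and suppose that the iterates come from

(a) Algorithm 1, under C1 or C2; or

(b) Algorithm 1 with the search started from 1, with $\gamma\le2$; or

(c) Algorithm 2, with $\gamma\le2$.

Then $x_{k+1}=x_k+d_k$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.

**Proof.** By Lemma 2(ii), it is enough that $\mu_k\ge1-\delta$ for one large $k$. Otherwise $\mu_k$ eventually stays in a compact subset of $(0,1)$. The constraint is then active, and $\sigma_k$ stays in a compact subset of $(0,\infty)$.

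Each step with $r_k>\eta_2$ multiplies $\mu_k$, or $\Delta_k$ in case (c), by $c_2$. Since $\|d_l\|=O(\|d_k\|)$ for $l\ge k$, there is $N$ such that any $N$ consecutive late iterations include one with $r_k\le\eta_2$. In case (c) we enlarge $N$ so that they also include an accepted step.

Put $\mathcal R_k=f_k/\|x_k\|^2$, which is bounded and eventually positive. Choose a subsequence attaining $\liminf(\mathcal R_k-\mathcal R_{k+2N})$. Refine it so that, at each of the indices $j=k,\dots,k+2N-1$, the outcome of Step 4 is constant and the quantities

$$x_j/\|x_j\|,\quad s_j/\|x_j\|,\quad B_j,\quad\sigma_j,\quad\lambda_j$$

converge. By A2, each limit satisfies $Bx=\nabla F(x)$. Each limiting step with $\lambda>0$ satisfies the hypotheses of Lemma 1, so none increases the quotient.

One of the first $N$ limiting steps has $r(1)\le\eta_2<1$. At its base point $\nabla F(x)$ is not parallel to $x$. Hence this step strictly decreases the quotient or, if it is a rejection in case (c), the next accepted step from the same point does. It follows that $\liminf(\mathcal R_k-\mathcal R_{k+2N})>0$, which is impossible for a bounded sequence. ∎

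## IV. EXAMPLES OF LINEAR CONVERGENCE

All examples lie in $\mathbb R^2$ and have minimizer 0. For $0<\varepsilon<1$, call a run *$\varepsilon$-slow* if $x_k\to0$ and, for all large $k$, the constraint is active and

$$\|x_{k+1}\|\ge(1-\varepsilon)\|x_k\|>0.$$

We begin with $f(x)=\frac12x^TAx$, where $A=\operatorname{diag}(K^2,1)$, and the matrices

$$B(x,\kappa)=\frac1\kappa A+\Big(1-\frac1\kappa\Big)\frac{Axx^TA}{x^TAx},\qquad\kappa>0.$$

They lie between $A$ and $A/\kappa$ in the semidefinite order. They satisfy $B(x,\kappa)x=Ax$, so the full step would reach the minimizer at once. For $x=(u,v)$ with $u\ne0$, $v>0$, and a radius $\Delta$, put

$$\nu=\frac\Delta v,\qquad z=\frac{K|u|}{\sqrt{v\Delta}},\qquad\ell=\frac\Delta{|u|}=\frac{K\sqrt\nu}z.$$

**Lemma 3.** Let $\kappa$ range over a compact subset of $(0,\infty)$, and suppose that $K^{-7/4}\le\nu\le K^{-3/4}$, $z\le K^{1/3}$ and $\ell\ge1$. The solution of (2) with $B=B(x,\kappa)$ is $s=-(tu,\delta)$, where $0<\delta\le\Delta$. Uniformly as $K\to\infty$, we have $t=\min\{\kappa,\ell\}+o(1)$ and, with errors $o(1+z^2)$,

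$$\frac{-g^Ts}{v\Delta}\approx tz^2+1,\qquad\frac{s^TAs}{v\Delta}\approx t^2z^2,\qquad\frac{s^TBs}{v\Delta}\approx\frac{t^2z^2}\kappa.\tag{13}$$

Consequently

$$r(1)=\frac{t(2-t)z^2+2}{t(2-t/\kappa)z^2+2}+o(1).\tag{14}$$

**Proof.** The constraint is active because $\Delta<\|x\|$. Put $w=-g^Ts/x^TAx$ and $c=1-(1-1/\kappa)w$. The optimality condition becomes $(A/\kappa+\sigma I)s=-cAx$, so

$$t=\frac{c\kappa}{1+\kappa\sigma/K^2},\qquad\delta=\frac{c\kappa v}{1+\kappa\sigma}.$$

Here $c>0$ because $s$ is a descent direction. From $-g^Ts=v\Delta(tz^2+\delta/\Delta)$ we get $0<w\le\nu(c\kappa z^2+1)=o(1+c)$. Thus $c=1+o(1)$ and $w=o(1)$.

We always have $t\le\min\{c\kappa,\ell\}$. If $\delta\ge K^{-1/8}\Delta$, then $\sigma\le cv/\delta=O(K^{15/8})$ and $t=\kappa+o(1)$. Otherwise $t=\ell\sqrt{1-\delta^2/\Delta^2}=\ell(1+o(1))$. This proves the formula for $t$.

Now (13) follows from

$$0\le1-\frac\delta\Delta\le\frac{t^2z^2}{K^2\nu},\qquad s^TAs=v\Delta\,t^2z^2+\delta^2,\qquad s^TBs=\frac{s^TAs}\kappa-\Big(1-\frac1\kappa\Big)w\,g^Ts.$$

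The denominator in (14) is $\asymp1+z^2$, so (13) implies (14). ∎

**Theorem 2.** Suppose that either

(i) $\gamma>2$, or

(ii) $\gamma>\gamma^*$, $\rho<2-\gamma^*$ and $c_1c_2=1$.

For every $\varepsilon\in(0,1)$ there are a strongly convex quadratic, initial data $x_0,\mu_0$ and matrices $B_k$ for which Algorithm 1 satisfies A1–A3 and is $\varepsilon$-slow.

**Proof.** Take $\mu_0=1/K$ and $x_0=(u_0,1)$ with $u_0=z_0K^{-3/2}$. The constant $z_0>0$ is fixed below, and then $K$ is taken large. Initially $z=z_0+o(1)$ and $\ell\asymp\sqrt K$. The construction is invariant under scaling of $x$ and reflection of $u$. It therefore suffices to return to the same $\mu$ and the same $|u|/v$, with smaller $v$, by steps of length $O(1/K)$.

(i) Choose $z_0$ with $\eta_1<1/(1+z_0^2)<\eta_2$, and let $B_0=B(x_0,\kappa)$ with $1\le\kappa\le\gamma$. The trial point has $|u|/v=(\kappa-1+o(1))u_0$. By continuity this equals $u_0$ for some $\kappa=2+o(1)$. Then (14) gives $r_0=1/(1+z_0^2)+o(1)$. The step is accepted and $\mu_1=\mu_0$.

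(ii) Decreasing $\gamma$ if necessary, assume $\gamma^*<\gamma<2-\rho$. At $t=\kappa=\gamma$ and $z^2=1/(2-\gamma)$, the fraction in (14) equals $(4-\gamma^2)/(4-\gamma)$. By (6) this is less than $\eta_1$. Choose $z_0^2<1/(2-\gamma)$ close enough that the fraction remains less than $\eta_1$.

With $B_0=B(x_0,\gamma)$ the trial step is rejected. By (13),

$$h_0=1+\frac1{\gamma z_0^2}+o(1),\qquad r_0(h_0)=2-\frac{s_0^TAs_0}{s_0^TB_0s_0}=2-\gamma+o(1)>\rho.$$

Thus $\lambda_0=h_0$, and $|u|/v$ is multiplied by $\tau+o(1)$, where $\tau=\gamma-1+z_0^{-2}>1$.

Next take $B_1=B(x_1,\kappa)$ with $(1-1/\tau)/2\le\kappa\le1$. Since $B_1\succeq A$, we have $r_1\ge1$, and so $\mu_2=c_2c_1\mu_0=\mu_0$. At $x_2$,

$$|u|/v=(\tau(1-\kappa)+o(1))u_0.$$

This exceeds $u_0$ at the left end of the interval for $\kappa$ and is smaller at the right end. Some $\kappa$ gives equality.

In both cases only finitely many distinct matrices occur. They satisfy $A\preceq\gamma B_k$ and $d_k=-x_k$, so A1–A3 hold. ∎

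To pass to true Hessians we use a standard logarithmic cutoff.

**Lemma 4.** Given a symmetric matrix $D$, a point $y$ and $\alpha>0$, there is a $C^\infty$ function $b$ that vanishes for $\|x-y\|\ge\alpha$, equals $\frac12(x-y)^TD(x-y)$ near $y$, and has its Hessian everywhere within distance $\alpha$ of $\{\theta D:0\le\theta\le1\}$.

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Multiply the quadratic by $\chi(T^{-1}\ln(\|x-y\|/\alpha))$. The Hessian of the product is $\chi D+O(\|D\|/T)$, so any large $T$ will do. ∎

**Theorem 3.** Let $\gamma>2$ and $\varepsilon\in(0,1)$, and fix any parameters of Algorithm 1, including $\mu_0$. There is a strongly convex $SC^1$ function with Lipschitz gradient, piecewise quadratic near 0 and satisfying (7), on which Algorithm 1 with $B_k=\nabla^2f(x_k)$ is $\varepsilon$-slow from a nonempty open set of starting points. In these runs $x_k+d_k=0$ for all large $k$.

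**Proof.** *The function.* Fix $2<\Gamma<\gamma$ and $\bar r\in(\eta_1,\eta_2)$. Let $F(u,v)=\Phi(Ku,v)$, where

$$2\Phi(w,v)=Mv^2+\begin{cases}\Gamma w^2+\dfrac{\Gamma}{\Gamma-1}v^2,&|w|\le\dfrac{|v|}{\Gamma-1},\\[2mm](|w|+|v|)^2,&\dfrac{|v|}{\Gamma-1}\le|w|\le2|v|,\\[2mm]\frac32w^2+3v^2,&|w|\ge2|v|.\end{cases}$$

The term in braces is a squared norm of the box type studied in [14]. Values and gradients agree on the dividing lines. Hence $F$ is strongly convex, and its gradient is piecewise linear and thus semismooth.

Put $\mu=c_1^N\mu_0$ and $\omega=(1-\mu)^2$, and define $M$ by

$$\frac{(M+4)(1-\omega)}{M(1-\omega)+4}=\bar r.\tag{15}$$

As $N\to\infty$ we have $M\to\infty$. After congruence with $\operatorname{diag}(1,M^{-1/2})$, the Hessians of the pieces of $\Phi$ tend to $\operatorname{diag}(\Gamma,1)$, $I$ or $\operatorname{diag}(3/2,1)$. Fix $N\ge1$ so large that $\mu<\varepsilon$ and $F$ satisfies (7).

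*An invariant cone.* Let $\mathcal C=\{(u,v):\big|K|u|-|v|\big|<\delta|v|\}$. By (15), we can choose $\delta>0$, independent of $K$, so that $\mathcal C$ lies inside the middle pieces and

$$\eta_1<\frac{M+(w+1)^2-(M+4)\omega}{M+(w+1)^2-M\omega}<\eta_2\quad\text{for }|w-1|\le\delta.\tag{16}$$

Consider an iteration at $x\in\mathcal C$ with multiplier $\mu$. By scaling and reflection we may take $x=(w/K,1)$ with $w>0$. The full step is $-x$, so $\Delta=\mu+O(K^{-2})$ and $\Delta\ge\mu$. The trial point $(w_+/K,v_+)$ minimizes $Mv_+^2+(w_++v_+)^2$ over the trust region.

For large $K$, the point $v'(-1/K,1)$ with $v'=1-\mu+3/K$ is feasible. Hence

$$Mv_+^2+(w_++v_+)^2\le M(v')^2,\qquad v_+\ge1-\mu-O(K^{-2}).$$

It follows that $v_+\to1-\mu$ and $w_+\to-(1-\mu)$, uniformly as $K\to\infty$. The ratio tends uniformly to the fraction in (16). For a large fixed $K$, the step is therefore accepted, $\mu$ is unchanged, and

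$$x_+\in\mathcal C,\qquad(1-\mu)\|x\|\le\|x_+\|\le(1-\mu/2)\|x\|.$$

*Reaching the multiplier $\mu$.* It remains to produce $N$ initial rejections. Let $e=(1/K,1)$ and $H=\nabla^2F(\pm e)$. Since $He=(2K,M+2)$, the vector $e$ is not an eigenvector when $K$ is large. Thus $\|(H-\sigma I)^{-1}He\|/\|e\|$ takes every value in $[1,\infty)$ as $\sigma$ ranges over $[0,\lambda_{\min}(H))$.

Start at $x_0=e$. Suppose that $k<N$ and $x_k$ is a nonzero multiple of $e$. Choose $\sigma$ giving the value $\max\{1,1/\mu_k\}$, and put $B_k=\alpha(H-\sigma I)$ with $0<\alpha<1/2$. Then $s_k=-x_k/\alpha$ solves (2), with Lagrange multiplier $\alpha\sigma$. This step increases $F$ and is rejected.

The number $h_k$ does not depend on $\alpha$. The $i$th point of the line search is $(1-\tau_i)x_k$, where $\tau_i=h_k\beta^i/\alpha$, and its ratio is $(2-\tau_i)/(2-\beta^i)$. Avoiding countably many $\alpha$, we ensure that no $\tau_i$ equals 1 and no ratio equals $\rho$. The accepted $\tau_i$ lies in $(0,2)$. So $x_{k+1}$ is a nonzero multiple of $e$ with $\|x_{k+1}\|<\|x_k\|$.

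Add to $F$ the functions of Lemma 4 at $x_0,\dots,x_{N-1}$, with $D=B_k-H$, and call the sum $f$. With small enough supports, $f$ is strongly convex and all the finitely many strict tests above keep their outcomes. Also $\nabla^2f(x_k)=B_k$, and $f=F$ on a ball about 0 with $x_N$ in its interior. By continuity, every starting point near $x_0$ leads, after $N$ rejections, into the intersection of this ball with $\mathcal C$. The cone argument then applies. ∎

**Theorem 4.** Let $\gamma>2$, $\varepsilon\in(0,1)$ and $\eta_1<2/3$. There is a strongly convex $SC^1$ function with Lipschitz gradient, smooth away from 0 and satisfying (7), on which Algorithm 2 with $B_k=\nabla^2f(x_k)$ is $\varepsilon$-slow for suitable $x_0$ and $\Delta_0$.

**Proof.** We first construct a run on $\frac12x^TAx$ with the matrices $B(x,\kappa)$, $1\le\kappa\le\gamma$.

*Constants.* The function $\varphi(t)=(2-t)/(2-t/\gamma)$ is strictly decreasing on $[1,\gamma]$, and $\varphi(2)=0$. Decrease $\gamma$ toward 2 until $\varphi(1)>\eta_1$, and let $t_1\in(1,2]$ satisfy $\varphi(t_1)=\eta_1$. Choose

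$$\max\{1,c_1t_1\}<\bar t<t_1\quad\text{with}\quad\varphi(\bar t)<\eta_2.$$

Choose $\bar r\in(\eta_1,\min\{\eta_2,2/3\})$ so close to $\eta_1$ that $z_*=\sqrt{(1-\bar r)/\bar r}$ satisfies

$$\frac{\gamma(2-\gamma)z_*^2+2}{\gamma z_*^2+2}<\eta_1.\tag{17}$$

This is possible: as $\bar r\downarrow\eta_1$, the left side tends to a value below $\eta_1$, because $\gamma>2$.

Let $K=c_1^{-2J}$ with $J$ a large integer, and put $\nu_*=\bar t^{\,2}z_*^2/K$. Call a pair $(x,\Delta)$ *critical* if

$$1/\nu_*-1\le1/\nu\le1/\nu_*,\qquad z_*\le z\le z_*+1/K.$$

We start at a critical pair and show how to reach another. All intermediate pairs satisfy the hypotheses of Lemma 3.

*Rejections.* Use $\kappa=\gamma$. After $j\le J$ rejections, $z\ge z_*$ and $\ell=\bar t\,c_1^{j-J}(1+o(1))$. If $\ell\ge\gamma$, the step is rejected by (14) and (17), since the fraction in (17) decreases in $z_*$. If $\ell<\gamma$, then $z\asymp K^{1/4}$ and the ratio is $\varphi(\ell)+o(1)$.

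As $\bar t/c_1>t_1$, exactly $J$ rejections occur. The next step has ratio $\varphi(\bar t)+o(1)$, so it is accepted with the radius unchanged. After it,

$$z\asymp K^{1/4},\qquad\nu\asymp K^{-3/2},\qquad\ell=\frac{\bar t}{\bar t-1}+o(1).$$

*Steps at constant radius.* Fix $2<\bar\kappa<\min\{\gamma,\bar t/(\bar t-1)\}$, and define

$$\Psi(z)=\tfrac12\Big(\sqrt{(2-\bar r)^2z^2+8(1-\bar r)}-\bar rz\Big).$$

This function is convex, with $\Psi(z_*)=z_*$, $\Psi'(z_*)=(2-3\bar r)/(2+\bar r)>0$ and $\Psi'<1-\bar r$. For $z\ge z_*$ we thus have

$$0\le\Psi(z)-z_*\le(1-\bar r)(z-z_*),\qquad1-\bar r\le\Psi(z)/z\le1.\tag{18}$$

For $1\le\kappa\le\bar\kappa$, Lemma 3 shows that the trial step multiplies $z$ by $\kappa-1+o(1)$. By continuity, choose $\kappa$ so that the new value is exactly $\Psi(z)$. By (14) and the definition of $\Psi$,

$$1-r(1)=\frac{(z+\Psi)\Psi}{(z+\Psi)z+2}+o(1)=1-\bar r+o(1).$$

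The step is accepted and the radius is unchanged. Neither $z$ nor $v$ increases, so $\ell$ does not decrease and the construction can be repeated.

Each such step lowers $1/\nu$ by $\sqrt{1-t^2/\ell^2}$, which is at most 1 and bounded away from zero. So $\nu\ge\nu_*$ first holds after $\asymp K^{3/2}$ steps. By (18), the pair reached is critical.

Each cycle multiplies $\Delta$ by $K^{-1/2}$, so $x_k\to0$. Throughout, $\Delta_k/\|x_k\|=O(1/K)$. The run is therefore $\varepsilon$-slow for large $K$, which we now fix.

*True Hessians.* Let $y_j$ be the distinct iterates, and let $A+D_j$ be the matrix used at $y_j$. Iterates and trial points accumulate only at 0. Apply Lemma 4 to $y_j$ and $D_j$, with

$$\alpha_j\le\min\{\|y_j\|^2,\ \|y_j\|/2,\ 1/(2\gamma)\}$$

so small that the balls are disjoint and contain no trial points other than their centers. Put $f=\frac12x^TAx+\sum_jb_j$. Algorithm 2 with true Hessians reproduces the run on $f$.

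Away from 0, $\nabla^2f$ is bounded and $\nabla^2f\succeq I/(2\gamma)$. Since $D_jy_j=0$, both $g(x)$ and $\nabla^2f(x)x$ equal $Ax+O(\|x\|^2)$. Hence $f$ is strongly convex, and $g$ is Lipschitz and semismooth. Finally, every $V\in\partial g(0)$ satisfies $A/\gamma\preceq V\preceq A$, which gives (7). ∎

## V. CONCLUSIONS

Superlinear full steps do not by themselves make Feng's method superlinear, and the $C^2$ hypothesis of [3] cannot simply be relaxed to $SC^1$. Under A1–A3, with exact subproblem solutions, the admissible underestimate of the curvature is exactly 2 when $\eta_1\le\min\{\rho,1/2\}$. It drops to exactly $\gamma^*$ when $\rho<2-\gamma^*$ and $c_1c_2=1$. Starting the line search from 1 restores the guarantee for all $\gamma\le2$. The traditional method has threshold exactly 2 when $\eta_1<2/3$.

For the remaining parameters of Algorithm 1, our results only place the threshold in $[\gamma^*,2]$. The example above $\gamma^*$ uses approximate Hessians, and we have not decided whether $\gamma^*$ is also sharp for true ones.

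## REFERENCE

[1] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] J. Nocedal and Y. X. Yuan, "Combining trust region and line search techniques," Advances in Nonlinear Programming, Kluwer, pp. 153-175, 1998.

[3] L. Feng, "A larger step-size line search self-adaptive trust region method and its convergence."

[4] Z. J. Shi and J. Shen, "New inexact line search method for unconstrained optimization," J. Optim. Theory Appl., vol. 127, 2005.

[5] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," Math. Comp., vol. 28, pp. 549-560, 1974.

[6] L. Qi and J. Sun, "A nonsmooth version of Newton's method," Math. Program., vol. 58, pp. 353-367, 1993.

[7] J. S. Pang and L. Qi, "A globally convergent Newton method for convex SC¹ minimization problems," J. Optim. Theory Appl., vol. 85, pp. 633-648, 1995.

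[8] F. Facchinei, "Minimization of SC¹ functions and the Maratos effect," Oper. Res. Lett., vol. 17, pp. 131-137, 1995.

[9] H. Jiang and L. Qi, "Globally and superlinearly convergent trust-region algorithm for convex SC¹-minimization problems and its application to stochastic programs," J. Optim. Theory Appl., vol. 90, pp. 649-669, 1996.

[10] M. Ulbrich, "Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems," SIAM J. Optim., vol. 11, pp. 889-917, 2001.

[11] C. Zhang, R. Xiao, W. Huang, and R. Jiang, "Riemannian trust region methods for SC¹ minimization," arXiv:2307.00490.

[12] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour," arXiv:2610.26137, 2026.

[13] E. Jarlebring, S. Kvaal, and W. Michiels, "An inverse iteration method for eigenvalue problems with eigenvector nonlinearities," SIAM J. Sci. Comput., vol. 36, pp. A1978-A2001, 2014.

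[14] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on k-support and cluster norms," J. Mach. Learn. Res., vol. 17, 2016.
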